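# Minimax Rates for a Causal Mean under Gaussian Dose Error with Many Strata and Unequal Density Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of confounder strata affects estimation of the causal mean at a fixed dose when doses carry Gaussian error of known scale $\sigma$. The model has $n$ independent records, $k\le n$ strata of comparable probability, bounded outcomes, and $\beta$-Hölder conditional means with $\beta\le1$. Dose densities live on a known compact interval and lie between $c_{\rm lo}|t|^\kappa$ and $c_{\rm hi}|t|^{\kappa-\gamma}$, where $t$ is the displacement from the target dose. For strictly calibrated envelope constants, we find the minimax absolute error and the optimal length of honest intervals up to constants. The result is uniform over $1\le k\le n$ and $(\log en)^{-a}\le\sigma\le1/4$, for any fixed $a>0$ with $a\gamma<2$.

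At a fixed error scale, the envelope gap $\gamma$ decides whether strata are costly. If $\gamma=0$, the two-stratum rate $(\log\log n/\log n)^\beta$ persists all the way to $k=n$. If $\gamma>0$, the rate is $\{(\log\log n)^2/\log n\}^\beta$ for fixed $k$ and $(\log\log n/\log n)^{2\beta/(2+\gamma)}$ for $k=n$. Under ordinary positivity with no upper density bound, the latter exponent is $2\beta/3$. The estimator is classical, but adapts a recursion from quantum search on bounded-error inputs.

## 1 Introduction

This paper asks what adjustment for strata costs when the treatment is measured with error. The starting point is [S], which studies the population mean response at a prespecified latent dose. That paper has two strata and dose densities bounded above and below by multiples of the same power $|t|^\kappa$. At a fixed Gaussian error scale, it obtains the minimax order $(\log\log n/\log n)^\beta$. Two strata can be deconvolved one at a time, but thousands of small strata cannot. We show that the outcome then depends on an assumption that looks like a mere convenience: the *upper* bound on the dose density.

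Our model keeps the causal and measurement assumptions of [S] and relaxes two others. The number of strata is any $k\le n$, with no smoothness or homogeneity across strata. The upper envelope has exponent $\kappa-\gamma$, for a gap $\gamma\in[0,\kappa+1]$. Thus $\gamma=0$ gives matched envelopes, $\gamma=\kappa$ allows all bounded densities above the lower envelope, and $\gamma=\kappa+1$ stands for no upper bound.

The main result involves two resolutions. The first, $u$, is the resolution of [S] at the stratum sample size $N=n/k$. The second, $v$, comes from pooling the strata. For fixed $\sigma$ they are

$$
u\asymp\frac{\log(e+\log eN)}{\log eN},\qquad v\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2/(2+\gamma)}.
$$

Under the calibration $c_{\rm lo}<(\kappa+1)2^\kappa<c_{\rm hi}$, Theorem 1 shows that minimax error and honest length both have order

$$
\{u\log(1+v/u)\}^\beta .
$$

With $\sigma$-dependent versions of $u$ and $v$, this holds uniformly for $(\log en)^{-a}\le\sigma\le1/4$ whenever $a\gamma<2$. Proposition 1 shows that it fails at $a\gamma=2$.

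The upper bound averages stratum estimates that have small bias but very large variance. At resolution $h$, the unknown dose mass near the target is determined only up to a factor $h^{-\gamma}$. Dividing by it takes a polynomial of degree about $h^{-\gamma/2}$, and each factor of that polynomial pays for one Gaussian inversion. Heavy mass just outside the window must also be filtered out. We interleave division and filtering so that only a few factors use the expensive filters.

The lower bound varies the dose density from stratum to stratum while holding fixed its product with the centered mean function. It matches moments twice: in the dose, to hide each perturbation under the noise, and in the prior, to hide the effect of pooling.

Sections 2–4 give related work, the model, and the rates. Sections 5 and 6 present the estimator and the converse. Sections 7 and 8 discuss interpretation and limitations. Proofs are in the appendices.

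## 2 Related work

The closest result is Theorem 1 of [S], which treats $k=2$, $\gamma=0$, $\kappa\le2$, and all $\sigma\in[0,1/4]$. We take from that paper the base Fourier and polynomial weights, their Gaussian inverses, and the moment-series bound on observed divergences. Its antecedents are errors-in-variables regression [Fan and Truong, 1993], compact-support deconvolution [Meister, 2007], degenerate-design regression [Gaïffas, 2005], and dose-response estimation with contaminated treatments [Huang and Zhang, 2023].

Many-strata adjustment has been studied for an exactly observed binary treatment. With arbitrary stratum probabilities and $k\lesssim n\log n$, Zeng et al. [2024, Theorem 2] prove the squared-error lower bound $(k/(n\log n))^2+1/n$. Tan and Syrgkanis [2026, Section 6.2] report a matching estimator. These arguments belong to the tradition of polynomial approximation and moment matching [Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016], as do ours. Moment-matching priors on rough designs also appear in Aronow and Lopatto [2026]. In our problem, the degree of the approximating polynomial and the degree of the deconvolution weights draw on the same variance budget.

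The interleaving idea is due to Høyer, Mosca and de Wolf [2003]. They alternate amplitude amplification with error reduction to remove a logarithmic overhead from quantum search with an unreliable verifier. Buhrman et al. [2007] develop related robust polynomials. We turn the idea into a recursion on observable moments, with a localization weight in the role of the verifier. We are not aware of earlier minimax rates for this causal mean with growing $k$, or with $\gamma>0$.

## 3 Setup and assumptions

Fix $\beta\in(0,1]$, $\kappa\ge0$, and $\gamma\in[0,\kappa+1]$. Put $\lambda=\kappa-\gamma$ and $c_\kappa=(\kappa+1)2^\kappa$. Fix constants satisfying

$$
0<p_{\rm lo}\le1\le p_{\rm hi},\qquad 0<c_{\rm lo}<c_\kappa<c_{\rm hi}. \tag{1}
$$

These *class parameters*, together with $k$ and $\sigma\in[0,1/4]$, are known. Constants $c,C$ and the relation $\asymp$ may depend on the class parameters and on the fixed numbers $a,\alpha$ below. They do not depend on $n,k,\sigma$ unless stated.

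Let $X\in\{1,\dots,k\}$ be the stratum. Let $T\in[-1/2,1/2]$ be the latent dose, centered at the target. Let $Y(\cdot)$ be a jointly measurable potential-outcome schedule with values in $[0,1]$.

**Assumption 1 (Comparable strata).** The probabilities $p_x=P(X=x)$ satisfy $p_{\rm lo}/k\le p_x\le p_{\rm hi}/k$.

**Assumption 2 (Design envelopes).** Given $X=x$, the dose has a density $g_x$ with

$$
c_{\rm lo}|t|^\kappa\le g_x(t)\le c_{\rm hi}|t|^\lambda\quad\text{for almost every }|t|\le1/2.
$$

When $\gamma=\kappa+1$, the upper bound is dropped.

**Assumption 3 (Hölder means).** The functions $\mu_x(t)=\mathbb E[Y(t)\mid X=x]$ satisfy $|\mu_x(t)-\mu_x(t')|\le|t-t'|^\beta$.

**Assumption 4 (Exchangeability and consistency).** $Y(\cdot)\perp T\mid X$, and $Y=Y(T)$.

**Assumption 5 (Gaussian channel and sampling).** We observe $n$ independent copies of $(X,V,Y)$. Here $V=T+\sigma Z$, and $Z\sim N(0,1)$ is independent of $(X,T,Y(\cdot))$.

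**Definition 1 (Model and target).** The class $\mathcal P_{k,\sigma}$ consists of the laws satisfying Assumptions 1–5. The target is $\theta(P)=\mathbb E\,Y(0)=\sum_xp_x\mu_x(0)$.

By Fubini's theorem, $\mathbb E[Y\mid X,T,Z]=\mu_X(T)$. Conversely, any admissible $(p_x,g_x,\mu_x)$ is realized with a Bernoulli outcome by thresholding $\mu_X(\cdot)$ at an independent uniform variable, as in [S].

## 4 Optimal estimation and interval length

**Definition 2 (Risk and honest length).** For $\alpha\in(0,1/2)$, let

$$
R_{n,k}(\sigma)=\inf_{\hat\theta}\sup_{P\in\mathcal P_{k,\sigma}}\mathbb E|\hat\theta-\theta(P)|,\qquad
H_{n,k}(\sigma)=\inf_{\mathcal C}\sup_{P\in\mathcal P_{k,\sigma}}\mathbb E\,\mathrm{length}(\mathcal C).
$$

The second infimum is over intervals with coverage at least $1-\alpha$ throughout $\mathcal P_{k,\sigma}$.

**Definition 3 (Frontier scale).** Put $N=n/k$ and $L_y=\log(ey)$. For $\sigma>0$, $s\ge0$, and $y\ge1$, let

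$$
w_s(y)=\begin{cases}(\sigma^2/L_y)^{2/(4+s)},&\sigma^{2+s}L_y\le1,\\[2pt]
\{\log(e+\sigma^{2+s}L_y)/L_y\}^{2/(2+s)},&\sigma^{2+s}L_y>1.\end{cases}
$$

Define $u=w_0(N)$, $v=w_\gamma(n)$, and $b=u\log(1+v/u)$.

**Theorem 1 (Risk and length frontier).** Fix class parameters satisfying (1), $\alpha\in(0,1/2)$, and $a>0$ with $a\gamma<2$. There are $c,C>0$ and $n_0$ such that

$$
cb^\beta\le R_{n,k}(\sigma)\le Cb^\beta,\qquad cb^\beta\le H_{n,k}(\sigma)\le Cb^\beta
$$

for all $n\ge n_0$, all $1\le k\le n$, and all $L_n^{-a}\le\sigma\le1/4$.

For $\gamma=0$ we have $b\asymp w_0(n)$ for every $k$. This is the two-stratum scale of [S] throughout the stated noise range. The other regimes are easiest to read at a fixed error scale.

**Corollary 1 (Fixed error scale).** Fix class parameters satisfying (1), $\alpha\in(0,1/2)$, and $\sigma\in(0,1/4]$. Put

$$
L^*=L_n^{2/(2+\gamma)}(\log L_n)^{\gamma/(2+\gamma)}.
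$$

For large $n$, both criteria have the following orders, with constants that may depend on $\sigma$.

| Envelope gap | Strata | Risk and honest length |
|---|---|---|
| $\gamma=0$ | $1\le k\le n$ | $(\log L_n/L_n)^\beta$ |
| $\gamma>0$ | $L_N\le L^*$ | $(\log L_n/L_n)^{2\beta/(2+\gamma)}$ |
| $\gamma>0$ | $L_N>L^*$ | $\{(\log L_n)\log(eL_N/L^*)/L_N\}^\beta$ |

In particular, for $\gamma>0$ and fixed $k$, the order is $\{(\log\log n)^2/\log n\}^\beta$.

The second row is a plateau. Under positivity alone ($\kappa=0$, $\gamma=1$), strata of average size $\exp\{(\log n)^{2/3}\}$ give no better rate than strata of average size one.

**Proposition 1 (Small-error endpoint).** Fix class parameters satisfying (1) with $\gamma>0$, and fix $\alpha\in(0,1/2)$. For large $n$, uniformly over $0\le\sigma\le L_n^{-2/\gamma}$,

$$
R_{n,n}(\sigma)\asymp H_{n,n}(\sigma)\asymp(\log L_n/L_n)^{2\beta/\gamma}.
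$$

At $\sigma=L_n^{-2/\gamma}$, Definition 3 gives $b\le v=L_n^{-2/\gamma}$. The condition $a\gamma<2$ in Theorem 1 therefore cannot be relaxed to $a\gamma\le2$.

## 5 Observable estimation and honest intervals

### 5.1 Filtered inverse weights

Put $d=\lceil\kappa/2\rceil+2$. For integers $m\ge1$, we use one of two families of base weights. Each has a cost function $\Psi$:

$$
\begin{aligned}
\text{polynomial:}&\quad F_m(t)=\Big\{\frac{\sin(m\arcsin2t)}{2mt}\Big\}^{2d},&&\Psi(y)=y\log(e+\sigma^2y);\\
\text{Fourier:}&\quad F_m(t)=\Big\{\frac{\sin2mt}{2mt}\Big\}^{2d},&&\Psi(y)=\sigma^2y^2 .
\end{aligned}
$$

The first is a polynomial of degree $2d(m-1)$, and is extended as such to $\mathbb R$.

**Definition 4 (Filtered weights).** Start a $\pm1$ random walk at zero with up-probability $z$. Let $\chi_i(z)$ be the probability that it is strictly positive at times $1,\dots,2i+1$. This is a polynomial in $z$ of degree at most $2i+1$. Set

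$$
q_{m,i}=\chi_i(F_m),\qquad \ell_{m,i}=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,q_{m,i}^{(2j)} .
$$

Increasing $i$ suppresses the tails of $q_{m,i}$ geometrically while keeping it above $1/2$ on a window of width comparable to $1/m$. Lemma 2 supplies known constants $C_0,c_0>0$ such that every admissible density $g$ satisfies

$$
\int|t|^sF_m\,g\le C_0m^{-\lambda-1-s}\quad(s=0,\beta),\qquad \int q_{m,i}\,g\ge c_0m^{-\kappa-1}. \tag{2}
$$

Define $\Gamma_m=km^{\lambda+1}/(p_{\rm hi}C_0)$ and $c_1=p_{\rm lo}c_0/(p_{\rm hi}C_0)$. Let $I_m$ be the least positive integer with $4^{I_m}c_1m^{-\gamma}\ge4$. Then $2^{I_m}\le Cm^{\gamma/2}$.

### 5.2 The observable procedure

**Algorithm 1.** The inputs are the sample, a weight family, and a power of two $m_*$. The levels are $\mathcal M=\{1,2,4,\dots,m_*\}$.

1. Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, set $\tilde\theta=1/2$ and go to step 5. Otherwise, allocate the first $n'$ records independently. A record goes to a frequency block with probability $1/2$, and to each of the $2^{I_m}$ blocks of level $m\in\mathcal M$ with probability $2^{-I_m}/(4m)$. Other records are discarded. Put $n_m=2^{-I_m}n/(8m)$.

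2. For each stratum $x$, a block of level $m$ provides one copy of
$$
(\hat D_{m,i},\hat G_{m,i})=\frac{\Gamma_m}{n_m}\sum_{j\in\text{block}}\mathbf 1\{X_j=x\}\,\ell_{m,i}(V_j)\,(1,Y_j).
$$

3. Set $\hat S_{m,0}=1$. Form a copy of
$$
\hat S_{m,i+1}=\hat S_{m,i}\,(1-4^i\hat S'_{m,i}\hat D_{m,i})
$$
from two copies $\hat S_{m,i},\hat S'_{m,i}$ and one copy of $\hat D_{m,i}$, using disjoint blocks. A copy of $\hat S_{m,i}$ thus uses $2^i-1$ blocks.

4. Start from $\hat\mu_x=0$. For $m\in\mathcal M$ in increasing order, and for $i=0,\dots,I_m-1$, use $2^i$ fresh blocks to update
$$
\hat\mu_x\leftarrow\hat\mu_x+4^i\hat S_{m,i}\,(\hat G_{m,i}-\hat D_{m,i}\hat\mu_x).
$$
Let $\hat p_x$ be $4/n$ times the count of stratum $x$ in the frequency block. Let $\tilde\theta$ be $\sum_x\hat p_x\hat\mu_x$, clipped to $[0,1]$.

5. Output $\hat\theta=\mathbb E[\tilde\theta\mid\text{sample}]$.

### 5.3 Risk certificate and honest intervals

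**Theorem 2 (Finite-sample certificate).** There are constants $C_1,C_2$, depending only on the class parameters, with the following property. Let $1\le k\le n$ and $\sigma\in[0,1/4]$. Let $i_0$ be either zero or a positive integer satisfying

$$
N^{-1}\exp\{C_1[\Psi(i_0m_*)+\log(em_*)]\}\le e^{-3i_0^2}. \tag{3}
$$

Put

$$
\Lambda=i_0^2\log(em_*)+2^{-i_0/2}\sum_{m\in\mathcal M}m^{\gamma/2}\{\Psi(m)+\log(em)\}.
$$

Then every $P\in\mathcal P_{k,\sigma}$ satisfies

$$
\mathbb E|\hat\theta-\theta(P)|\le\mathcal A:=8m_*^{-\beta}+C_2k^{-1/2}e^{C_2\Lambda}.
$$

The interval $\hat\theta\pm\mathcal A/\alpha$ has coverage at least $1-\alpha$.

The index $i_0$ enters only the certificate. It counts the filters that are estimated accurately inside a single stratum. The later filters are expensive, but occur geometrically less often in the recursion.

## 6 Observed-law lower bounds

Write $\mathcal T(y,j_0)=\sum_{j\ge j_0}y^j/j!$. For integers $j_0\ge1$ and $0\le y\le j_0$,

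$$
\mathcal T(y,j_0)\le(y/j_0)^{j_0}\sum_{j\ge0}j_0^j/j!=(ey/j_0)^{j_0}. \tag{4}
$$

In the next statement, $h$ is the width of the change in the mean and $\varrho$ is the support radius of the change in the design. The integer $r$ is the number of matched prior moments. A larger $J$ cancels more dose moments, at the price of more design mass outside the target window.

**Theorem 3 (Observed-law converse).** Fix class parameters satisfying (1) and $\alpha\in(0,1/2)$. There are $\eta,c,C_3>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n$, $\sigma\in[0,1/4]$, and $0<4h\le\varrho\le1/2$. For integers $J\ge1$ and $r\ge0$, put

$$
m=\lfloor\varrho/(4h)\rfloor,\qquad\delta=\min\{1,\ C_3\sigma^{-\kappa-1}\mathcal T(\varrho^2/\sigma^2,2Jm)\},
$$

with $\delta=1$ if $\sigma=0$. Suppose that $k^2\,\mathcal T(N\delta,r+1)\le1/n$ and that one of the following holds:

- **(a)** $r=0$ and $e^{5J}h^\gamma\le e^7$;
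- **(b)** $r\ge1$, $k\ge\sqrt n$, and $16r^2e^{5J}h^\gamma\le\eta$.

Then $R_{n,k}(\sigma)\ge ch^\beta$ and $H_{n,k}(\sigma)\ge ch^\beta$.

## 7 Discussion

Condition (b) shows where the two losses come from. The envelopes leave a slack of order $h^{-\gamma}$, which the alternatives can spend in two ways. Spending it on $r^2$ hides the variation across strata and changes the exponent of the rate. Spending it on $e^{5J}$ hides the change within each stratum and produces the extra logarithm. The frontier interpolates between these uses.

In [S], the design-decay exponent $\kappa$ disappears from the fixed-error rate. With many strata and unequal envelopes, it returns. For fixed $\sigma$ and $k=n$, the exponent of $\log\log n/\log n$ is $2\beta/(2+\kappa)$ for bounded densities and $2\beta/(3+\kappa)$ with no upper bound. A lower density bound alone therefore does not deliver the matched-envelope rate, even for two strata.

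## 8 Limitations and future work

Theorem 1 does not cover polynomially small error scales, so it does not contain the direct regime of [S]. Proposition 1 covers those scales only for $k=n$ and $\gamma>0$. Our calibration (1) is strict, whereas [S] permits equality.

We assume known class parameters, $\beta\le1$, and comparable stratum probabilities. Stratum counts are random, and at $k=n$ the estimator relies on the few unusually large strata. Sampling a fixed small number of records from each stratum is a different experiment. The constants in Algorithm 1 are not tuned for practical use.

# Appendices

## A Scales and observable risk certificates

### A.1 Balance equations

Put $\Phi(y)=y\log(1+\sigma^2y)$. For $f=\Phi$ or either cost function $\Psi$,

$$
xf(y)\le f(xy)\le x^2f(y)\qquad(x\ge1,\ y>0). \tag{5}
$$

For $\sigma>0$, define $m_1,m_2>1$ and three derived quantities by

$$
\Phi(m_1)=L_N,\quad m_2^{\gamma/2}\Phi(m_2)=L_n,\quad M=\max(m_1,m_2),\quad Q=M/m_2,\quad B=\log(eQ).
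$$

**Lemma 1 (Scale comparisons).** In the range of Theorem 1, $b\asymp B/M\le1/m_2$. For large $n$,

$$
L_n^c\le m_2\le M\le L_n^C,\qquad\max(L_N,L_n^c)\le\Phi(M)\le L_n .
$$

Consequently, every fixed power of $B$, $\log(eM)$, or $\log(1/\sigma)$ is $o(\Phi(M))$, uniformly in $k$ and $\sigma$.

*Proof.* 1. If $\xi^{s/2}\Phi(\xi)=L_y$, then $z=\sigma^2\xi$ solves $z^{1+s/2}\log(1+z)=\tau$, where $\tau=\sigma^{2+s}L_y$. Hence $z\asymp\tau^{2/(4+s)}$ for $\tau\le1$, and $z\asymp\{\tau/\log(e+\tau)\}^{2/(2+s)}$ for $\tau>1$. Thus $1/\xi\asymp w_s(y)$.

2. The function $u\log(1+v/u)$ is increasing in both arguments and homogeneous of degree one. So $b\asymp m_1^{-1}\log(1+m_1/m_2)$. This is comparable to $B/M$, whether $m_1\le m_2$ or $m_1>m_2$. Also $B\le Q$.

3. The definitions give $L_N\le\Phi(M)\le L_n$. Since $\Phi(M)\ge M\Phi(1)\ge M\sigma^2/2$, we have $M\le2L_n^{1+2a}$. Since $\Phi(y)\le y^2$, we have $m_2\ge L_n^{2/(4+\gamma)}$.

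4. Choose $a'>a$ with $a'\gamma<2$. If $m_2\le L_n^{a'}$, then $\Phi(m_2)\ge L_n^{1-a'\gamma/2}$. Otherwise,
$$
\Phi(m_2)\ge\tfrac12\min(m_2,\sigma^2m_2^2)\ge\tfrac12\min(L_n^{a'},L_n^{2(a'-a)}).\qquad\square
$$

### A.2 Weight bounds

**Lemma 2 (Localization and inversion).** For either family, (2) holds. On $[-1/2,1/2]$,

$$
0\le q_{m,i+1}\le q_{m,i}\le q_{m,0}=F_m,\qquad q_{m,i}(t)\le8^{-i}F_m(t)\ \text{ if }|t|\ge2/m,
$$

$$
\mathbb E\,\ell_{m,i}(t+\sigma Z)=q_{m,i}(t),\qquad\mathbb E\,\ell_{m,i}(t+\sigma Z)^2\le e^{C\Psi((i+1)m)}.
$$

*Proof.* 1. Elementary sine bounds give $0\le F_m(t)\le\min\{1,(2m|t|)^{-2d}\}$. They also give $F_m(t)\ge3/4$ for $|t|\le c/m$.

2. The events defining $\chi_i$ decrease in $i$, and $\chi_0(z)=z$. For $z>1/2$, the walk stays positive forever with probability $2z-1$. So $q_{m,i}\ge1/2$ on $|t|\le c/m$, which gives the second bound in (2).

Exactly $4^i$ paths of length $2i+1$ have a majority of up-steps. Hence $\chi_i(z)\le z(4z)^i$. For $|t|\ge2/m$ we have $F_m(t)\le1/32$, which gives the tail bound.

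3. If $\lambda>-1$, integrating step 1 against $c_{\rm hi}|t|^{\lambda+s}$ gives the first bound in (2), since $\lambda+s-2d\le-3$. If $\lambda=-1$, use $\sup_t|t|^sF_m(t)\le m^{-s}$.

4. In the polynomial family, $q=q_{m,i}$ has degree $r\le4d(i+1)m$. Taylor expansion gives
$$
\ell_{m,i}(t+\sigma z)=\sum_{j\le r}\sigma^jq^{(j)}(t)\,\mathrm{He}_j(z)/j!,
$$
where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. By their orthogonality, the mean is $q(t)$ and the second moment is $\sum_j\sigma^{2j}q^{(j)}(t)^2/j!$.

Since $|q|\le1$ on $[-1/2,1/2]$, Bernstein's growth inequality gives $|q(z)|\le\max_\pm|2z\pm\sqrt{4z^2-1}|^r\le7^r$ for complex $|z|\le3/2$. Cauchy's estimate gives $|q^{(j)}(t)|\le j!\,7^r$. The second moment is therefore at most $49^r(1+\sigma^2r)^r\le e^{5\Psi(r)}$. Now apply (5).

5. In the Fourier family, $q$ is integrable and lies in $[0,1]$ on $\mathbb R$. Its spectrum lies in $[-r,r]$ with $r=8d(i+1)m$. Bernstein's inequality $\|q^{(j)}\|_\infty\le r^j$ gives $|\ell_{m,i}|\le e^{\sigma^2r^2/2}$. The series defining $\ell_{m,i}$ multiplies the Fourier transform of $q$ by $e^{\sigma^2\omega^2/2}$, which Gaussian averaging cancels. $\square$

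### A.3 Bias and second moment

Extend the sample to an infinite i.i.d. sequence. In this subsection, run steps 1–4 of Algorithm 1 on its first $n'$ records even when $n'>n$. The records in different block–stratum pairs then form independent Poisson processes. Fix a stratum $x$.

**Lemma 3 (Bias).** The final value of $\hat\mu_x$ satisfies $|\mathbb E\hat\mu_x-\mu_x(0)|\le8m_*^{-\beta}$.

*Proof.* 1. Fix a level $m$ and suppress it in the subscripts. The block statistics have means
$$
D_i=\Gamma_mp_x\int q_{m,i}\,g_x,\qquad G_i=\Gamma_mp_x\int q_{m,i}\,\mu_xg_x .
$$
Lemma 2 gives $1\ge D_0\ge D_1\ge\dots\ge c_1m^{-\gamma}$. Splitting the integral at $|t|=2/m$ and using Assumption 3 and (2) gives
$$
|G_i-\mu_x(0)D_i|\le m^{-\beta}(2D_i+8^{-i}). \tag{6}
$$

2. Put $S_i=\mathbb E\hat S_i$ and $\pi_i=4^iS_iD_i$. Independence gives $S_{i+1}=(1-\pi_i)S_i$. Hence
$$
\pi_0=D_0,\qquad\pi_{i+1}=4\pi_i(1-\pi_i)\,D_{i+1}/D_i .
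$$
The map $\pi\mapsto4\pi(1-\pi)$ preserves $[0,1]$. So all $\pi_i$ and $S_i$ lie in $[0,1]$, and
$$
\prod_{i<I_m}(1-\pi_i)=S_{I_m}=\frac{\pi_{I_m}}{4^{I_m}D_{I_m}}\le\frac14 .
$$

3. Let $e_i$ be the absolute bias before update $i$. By independence and (6),
$$
e_{i+1}\le(1-\pi_i)e_i+m^{-\beta}(2\pi_i+2^{-i}).
$$
Since $\sum_i\pi_i\prod_{j>i}(1-\pi_j)\le1$, iteration gives $e_{I_m}\le e_0/4+4m^{-\beta}$.

The initial bias is at most one, and $2^\beta\le2$. Induction over the levels now bounds the bias after level $m$ by $8m^{-\beta}$. $\square$

**Lemma 4 (Second moment).** For a suitable $C_1$, and $i_0$ as in Theorem 2, $\mathbb E\hat\mu_x^2\le e^{C\Lambda}$.

*Proof.* 1. Fix $m$. By the variance formula for Poisson sums, both $\hat D_i$ and $\hat G_i$ have variance at most $\Gamma_m^2n_m^{-1}p_xe^{C\Psi((i+1)m)}$. For a suitable $C_1$, this is at most
$$
\varepsilon_i^2:=N^{-1}\exp\{C_1[\Psi((i+1)m)+\log(em)]\}.
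$$

2. We claim that $\omega_i:=\operatorname{Var}\hat S_i\le1$ for $i\le i_0$. We have $\omega_0=0$. For $i<i_0$, condition (3) gives $\varepsilon_i^2\le\varepsilon^2:=e^{-3i_0^2}$.

If two independent variables have means in $[-1,1]$ and variances $\omega,\omega'$, their product has variance at most $\omega+\omega'+\omega\omega'$. Suppose $i<i_0$ and $\omega_i\le1$. Then $1-4^i\hat S_i'\hat D_i$ has mean $1-\pi_i\in[0,1]$ and variance at most $16^i(\omega_i+2\varepsilon^2)$. Therefore
$$
\omega_{i+1}+2\varepsilon^2\le3\cdot16^i(\omega_i+2\varepsilon^2).
$$
Induction gives $\omega_i\le2\cdot4^{i^2}\varepsilon^2\le1$ for $1\le i\le i_0$.

3. Put $s_i=\max(1,\|\hat S_i\|_2)$ and $\zeta_i=\log\{3\cdot4^i(1+\varepsilon_i)\}$. Both block statistics have $L^2$ norm at most $1+\varepsilon_i$. Independence and the triangle inequality give
$$
\log s_{i+1}\le2\log s_i+\zeta_i .
$$
In the same way, update $i$ increases $\log\max(1,\|\hat\mu_x\|_2)$ by at most $\log s_i+\zeta_i$. By step 2, the updates with $i<i_0$ contribute at most $Ci_0^2$ in total.

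4. Suppose $I_m>i_0$. Set $y_{i_0}=1$ and $y_{i+1}=2y_i+\zeta_i$, so that $\log s_i\le y_i$. The remaining updates contribute at most
$$
\sum_{i_0\le i<I_m}(y_i+\zeta_i)\le y_{I_m}\le2^{I_m}\Big(2^{-i_0}+\sum_{i\ge i_0}2^{-i}\zeta_i\Big).
$$
Since $N\ge1$, (5) gives $\zeta_i\le C(i+1)^2\{\Psi(m)+\log(em)\}$. The last display is therefore at most $C2^{-i_0/2}m^{\gamma/2}\{\Psi(m)+\log(em)\}$. Sum over the $O(\log(em_*))$ levels. $\square$

## B Packets and the observed-experiment converse

### B.1 Packets with prescribed center

**Lemma 5 (Packet construction).** Let $h,\varrho,J,m$ be as in Theorem 3. There is an even measurable function $\nu$, supported in $[-\varrho,\varrho]$, such that

$$
\nu(t)=|t|^\kappa\ \ (|t|\le h),\qquad|\nu(t)|\le Ce^{5J}h^{\kappa+2}t^{-2}\ \ (|t|>h),
$$

and $\int t^j\nu(t)\,dt=0$ for $0\le j<2Jm$.

*Proof.* 1. Work on the circle $(-\pi,\pi]$, with nodes $\phi_j=j\pi/(2Jm)$ for $-2Jm<j\le2Jm$. The sum $\sum_j(-1)^j\tau(\phi_j)$ vanishes for every trigonometric polynomial $\tau$ of degree below $2Jm$. Define
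$$
A(\phi)=\Big\{\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big\}^{2J}\prod_{j=1}^{J-1}\Big\{1-\frac{\sin^2(\phi/2)}{\sin^2(\phi_j/2)}\Big\}.
$$
This is an even trigonometric polynomial of degree $Jm-1$. It satisfies $A(0)=1$ and $A(\phi_j)=0$ for $0<|j|<J$.

Put $y=m|\sin(\phi/2)|$. The first factor is at most $\min(1,y^{-2J})$. Since $\sin(\phi_j/2)\ge j/(2Jm)$, factor $j$ of the product has modulus at most $(2J/j)^2\max(1,y^2)$. Using $(2J)^{J-1}/(J-1)!\le e^{2J}$, we get
$$
|A(\phi)|\le e^{4J}\min(1,y^{-2}). \tag{7}
$$

2. Write $t=\varrho\sin(\phi/2)$. Let $f_0(\phi)=|t|^\kappa/\cos(\phi/2)$ for $|t|\le h$, and $f_0=0$ elsewhere on the circle. Then $0\le f_0\le2h^\kappa$. Its support lies in $|\phi|<\pi h/\varrho\le\phi_J/2$. Define
$$
f(\phi)=\sum_j(-1)^jA(\phi_j)f_0(\phi-\phi_j),\qquad\nu(t)=\cos(\phi/2)f(\phi).
$$
Both functions are even. For $|t|\le h$, only $j=0$ contributes, so $\nu(t)=|t|^\kappa$.

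3. If $\tau$ has degree at most $Jm$, step 1 gives
$$
\int\tau f=\int f_0(\psi)\sum_j(-1)^jA(\phi_j)\,\tau(\psi+\phi_j)\,d\psi=0 .
$$
Taking $\tau=\sin^{2l}(\phi/2)\cos^2(\phi/2)$ shows that $\int t^{2l}\nu=0$ for $l<Jm$. Odd moments vanish by symmetry.

4. For $h<|t|\le\varrho$, at most $J+1$ nodes contribute to $f(\phi)$. Each has $|j|\ge J$ and $|\phi|\le\frac32|\phi_j|$. Since $m\ge\varrho/(8h)$, each satisfies $m|\sin(\phi_j/2)|\ge|t|/(6\pi h)$. Now use (7) and $J+1\le e^J$. $\square$

### B.2 Witnesses and observed distances

Let $\nu_\pm$ be the positive and negative parts of $\nu$. For $U>1$, $z\in[1,U]$, and $|t|\le1/2$, define

$$
g^z(t)=\bar c\,\{|t|^\kappa+(z-1)\nu_+(t)+(U-z)\nu_-(t)\},\qquad
\mu^z(t)=\frac12+\frac{(h-|t|)_+^\beta}{4z},
$$

where $\bar c^{-1}=c_\kappa^{-1}+(U-1)\int\nu_-$. Let $f^z$ be the density of $(V,Y)$ when $T\sim g^z$ and $Y\mid T\sim\mathrm{Bernoulli}(\mu^z(T))$.

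**Lemma 6 (Witness family).** There is $\eta>0$ such that $(g^z,\mu^z)$ is admissible for all $z\in[1,U]$ whenever $(U-1)e^{5J}h^\gamma\le\eta$. In that case,

$$
f^z=\bar f\,(1+\xi_z\psi),\qquad\xi_z=\frac{2z-1-U}{U-1}\in[-1,1],
$$

where $\bar f=(f^1+f^U)/2$, $\int\psi\bar f=0$, and $\int\psi^2\bar f\le\delta$ for a suitable $C_3$.

*Proof.* 1. Since $\int\nu_+=\int\nu_-$, each $g^z$ integrates to one. Lemma 5 gives $|\nu(t)|\le Ce^{5J}h^\gamma|t|^\lambda$ and $\int|\nu|\le Ce^{5J}h^\gamma$. Hence
$$
c_\kappa(1+C\eta)^{-1}|t|^\kappa\le g^z(t)\le c_\kappa(1+C\eta)|t|^\lambda .
$$
By (1), this is within the envelopes for small $\eta$. The mean $\mu^z$ lies in $[1/2,3/4]$ and satisfies Assumption 3.

2. On $[-h,h]$ we have $g^z=\bar cz|t|^\kappa$. So $g^z(\mu^z-1/2)$ does not depend on $z$, and $f^z$ is affine in $z$. The representation follows with $\psi=(f^U-f^1)/(f^U+f^1)$. In particular, $|\psi|\le1$.

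3. Let $\sigma>0$, and let $\varphi$ be the $N(0,\sigma^2)$ density. For either outcome value, $f^U-f^1=\frac12(g^U-g^1)*\varphi$. Also,
$$
\bar f(y,\cdot)\ge\frac{c_{\rm lo}}4\,\varphi(y)\int_{-1/2}^{1/2}|t|^\kappa\cosh(yt/\sigma^2)\,e^{-t^2/(2\sigma^2)}\,dt\ge c\,\sigma^{\kappa+1}\varphi(y).
$$
Put $\tilde\nu=g^U-g^1$. This is a multiple of $\nu$ with $\int|\tilde\nu|\le2$. Completing the square gives
$$
\int\frac{(\tilde\nu*\varphi)^2}{\varphi}=\iint\tilde\nu(t)\tilde\nu(t')e^{tt'/\sigma^2}dt\,dt'
=\sum_{j\ge0}\frac{(\int t^j\tilde\nu)^2}{\sigma^{2j}j!}\le4\,\mathcal T(\varrho^2/\sigma^2,2Jm).
$$
Combining the two displays proves the bound. $\square$

## C Proofs of the main results

**Proof of Theorem 1.** We use Theorems 2 and 3, which are proved below. Throughout, $\epsilon>0$ is a small constant. All limits are uniform in $k$ and $\sigma$.

1. *Reduction for the upper bound.* If $k<\sqrt n$, split each stratum into $\lceil\sqrt n/k\rceil$ parts by independent uniform labels. This preserves the assumptions and the target, and produces between $\sqrt n$ and $2\sqrt n$ strata. It changes $L_N$ by a bounded factor. By (5) and step 2 of Lemma 1, the same is true of $m_1$ and $b$. The labels can be averaged out in step 5 of the algorithm. So assume $k\ge\sqrt n$.

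2. *Tuning.* Use the polynomial family if $\sigma^2M\ge1$, and the Fourier family otherwise. In both cases $\Psi(M)\le2\Phi(M)$. Let $m_*$ be the largest power of two not exceeding $\epsilon M/B$. It exists for large $n$ because $M/B\ge m_2\to\infty$. Put
$$
i_0=\lceil(4+\gamma)\log_2Q\rceil\le CB .
$$
If $i_0>0$, then $M=m_1$ and $N^{-1}=e^{1-\Phi(M)}$. By (5), $\Psi(i_0m_*)\le C\epsilon\Phi(M)$. For small $\epsilon$ and large $n$, Lemma 1 then bounds the left side of (3) by $e^{-\Phi(M)/2}\le e^{-3i_0^2}$.

3. *Upper bound.* By (5) and Lemma 1,
$$
\sum_{m\in\mathcal M}\{\Psi(m)+\log(em)\}\le2\Psi(m_*)+o(\Phi(M))\le5\epsilon\Phi(M),
$$
$$
2^{-i_0/2}M^{\gamma/2}\Phi(M)\le Q^{-2-\gamma/2}\,Q^{2+\gamma/2}\,m_2^{\gamma/2}\Phi(m_2)=L_n .
$$
Hence $\Lambda\le5\epsilon L_n+o(L_n)$. Choose $\epsilon$ so that $C_2\Lambda\le L_n/8$ for large $n$. Theorem 2 gives $\mathcal A\le8m_*^{-\beta}+Cn^{-1/8}\le Cb^\beta$, because $b\ge cL_n^{-C}$. This bounds both criteria.

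4. *Cancellation for the lower bound.* Return to the original $k$. With a new $\epsilon\le1/200$, take
$$
h=\epsilon B/M,\qquad J=\lceil B/3\rceil,\qquad\varrho=\min(1/2,\sigma^2M).
$$
Since $\varrho M\ge\min(M/2,\Phi(M))$, Lemma 1 gives $\varrho/h\to\infty$. For $m=\lfloor\varrho/(4h)\rfloor$,
$$
2Jm\ge\frac{\varrho M}{12\epsilon},\qquad\frac{e\varrho^2/\sigma^2}{2Jm}\le\frac{12e\epsilon\varrho}{\sigma^2M}.
$$
The last ratio is at most $1/e$ when $\varrho=\sigma^2M$, and at most $(1+\sigma^2M)^{-1}$ when $\varrho=1/2$. In both cases, (4) gives
$$
\mathcal T(\varrho^2/\sigma^2,2Jm)\le e^{-\Phi(M)/(24\epsilon)}\le e^{-8\Phi(M)} .
$$
We have $eN\le e^{\Phi(M)}$ and $\log(1/\sigma)=o(\Phi(M))$. So $eN\delta\le e^{-6\Phi(M)}$ for large $n$.

5. *Prior moments.* Put $\bar r=L_n/\Phi(M)\ge1$. Take $r=0$ if $\bar r\le2$, and $r=\lfloor\bar r\rfloor$ otherwise. Then $r+1\ge\bar r/2$, so (4) gives
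$$
k^2\,\mathcal T(N\delta,r+1)\le n^2e^{-3L_n}\le1/n .
$$

6. *Envelope slack.* We have $h\le\epsilon/m_2$ and $e^{5J}\le e^7Q^2$. By (5), $\bar r\le m_2^{\gamma/2}/Q$. Hence
$$
e^{5J}h^\gamma\le e^7\epsilon^\gamma\,\bar r^{-2}.
$$
If $r=0$, condition (a) of Theorem 3 holds. Otherwise $\bar r>2$. This forces $\gamma>0$, because $\bar r=1$ when $\gamma=0$. It also gives $L_n>2L_N$, so $k\ge\sqrt n$. Condition (b) then holds once $16e^7\epsilon^\gamma\le\eta$. Theorem 3 gives the lower bound $ch^\beta\asymp b^\beta$. $\square$

**Proof of Corollary 1.** If $\gamma=0$, then $m_1\le m_2$, so $b\asymp w_0(n)$. Let $\gamma>0$. For fixed $\sigma$, we have $u\asymp\log(e+L_N)/L_N$ and $v\asymp(\log L_n)/L^*$. Also $\log(e+L^*)\asymp\log L_n$.

If $L_N\le L^*$, then $u\ge cv$, so $b\asymp v$. Otherwise $u\asymp(\log L_n)/L_N$ and $v/u\asymp L_N/L^*$. Apply Theorem 1. $\square$

**Proof of Proposition 1.** 1. Use the Fourier family with $i_0=0$. Let $m_*$ be the largest power of two not exceeding $\epsilon(L_n/\log L_n)^{2/\gamma}$. Then $\Psi(m_*)\le1$, and
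$$
\Lambda\le Cm_*^{\gamma/2}\log(em_*)\le C\epsilon^{\gamma/2}L_n .
$$
For small $\epsilon$, Theorem 2 gives the upper bounds.

2. In Theorem 3, take $J=1$, $\varrho=1/2$, $r=\lceil4L_n/\log L_n\rceil$, and $h=\{\eta/(16e^5r^2)\}^{1/\gamma}$. Since $N\delta\le1$, (4) gives $\mathcal T(N\delta,r+1)\le(e/r)^r\le n^{-3}$ for large $n$. Condition (b) holds, which gives the lower bounds. $\square$

**Proof of Theorem 2.** Let $\theta^\circ=\sum_x\hat p_x\hat\mu_x$, computed on the extended sample of Section A.3. We have $P(n'>n)\le2/n$. Clipping and conditional averaging do not increase absolute risk, so
$$
\mathbb E|\hat\theta-\theta|\le\mathbb E|\theta^\circ-\theta|+2/n .
$$
The summands of $\theta^\circ$ are independent. Each $\hat p_x$ is unbiased and independent of $\hat\mu_x$. Lemma 3 bounds the bias by $8m_*^{-\beta}$, and Lemma 4 gives
$$
\operatorname{Var}\theta^\circ\le\sum_x(p_x^2+4p_x/n)\,e^{C\Lambda}\le Ck^{-1}e^{C\Lambda}.
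$$
This proves the risk bound. Coverage follows from Markov's inequality. $\square$

**Proof of Theorem 3.** 1. *Priors.* We choose probability measures $\Pi_0,\Pi_1$ on $[1,U]$ with equal moments through order $r$, such that $\Delta=\int z^{-1}d(\Pi_1-\Pi_0)$ is bounded below by a positive constant.

In case (a), take $U=1+e^{-7}\eta$ and point masses at $U$ and $1$, respectively.

In case (b), take $U=1+16r^2$. Let $E_r$ be the error of best uniform approximation of $1/z$ on $[1,U]$ by polynomials of degree $r$. The duality between approximation and moment matching supplies priors with $\Delta=2E_r$ [Lepski et al., 1999, Section 4.3]. The Markov brothers' inequality bounds the derivative of the best approximant by $2r^2(1+E_r)/(U-1)$. Comparing its values at $1$ and $2$ gives $\frac12-2E_r\le(1+E_r)/8$. Hence $\Delta\ge6/17$.

Lemma 6 applies in both cases. Set $p_x=1/k$. Under hypothesis $\iota\in\{0,1\}$, draw $z_x$ independently from $\Pi_\iota$, and give stratum $x$ the pair $(g^{z_x},\mu^{z_x})$. Let $\mathbb Q_\iota$ be the resulting mixture law of the observed sample.

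2. *Total variation.* The stratum labels have the same law under both hypotheses. Condition on them, and let $N_x$ be the stratum counts. The strata are then independent. Relative to $\bar f^{\otimes N_x}$, stratum $x$ has density
$$
\sum_j\Big(\int\xi_z^j\,d\Pi_\iota\Big)\mathsf e_j,
$$
where $\mathsf e_j$ is the $j$th elementary symmetric polynomial in the $N_x$ values of $\psi$.

These polynomials are orthogonal under $\bar f^{\otimes N_x}$, with $\mathbb E\,\mathsf e_j^2\le\binom{N_x}j\delta^j$. Their coefficients agree under the two hypotheses for $j\le r$, and differ by at most $2$ otherwise. We also have $\mathbb E\binom{N_x}j\le N^j/j!$. Subadditivity, Cauchy–Schwarz, and Jensen's inequality now give
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\sum_x\mathbb E\Big\{\sum_{j>r}\binom{N_x}j\delta^j\Big\}^{1/2}\le k\,\mathcal T(N\delta,r+1)^{1/2}\le n^{-1/2}.
$$

3. *Separation.* The target is $\theta=\frac12+\frac{h^\beta}{4k}\sum_xz_x^{-1}$. In case (a), it is deterministic under each hypothesis. In case (b), Chebyshev's inequality puts $k^{-1}\sum_xz_x^{-1}$ within $\Delta/4$ of its mean with probability at least $1-C/\sqrt n$.

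Thus there are $\theta_0,\theta_1$ with $\theta_1-\theta_0=\Delta h^\beta/8$ such that, outside events of probability $O(n^{-1/2})$, we have $\theta\le\theta_0$ under hypothesis 0 and $\theta\ge\theta_1$ under hypothesis 1.

4. *Risk and length.* Threshold any estimator at $(\theta_0+\theta_1)/2$. By step 2, the two testing errors sum to at least $1-n^{-1/2}$. Its maximal risk is therefore at least $(1-O(n^{-1/2}))(\theta_1-\theta_0)/4$.

Under $\mathbb Q_0$, an honest interval meets $(-\infty,\theta_0]$ with probability at least $1-\alpha-O(n^{-1/2})$. By honesty under hypothesis 1 and step 2, it meets $[\theta_1,\infty)$ with a $\mathbb Q_0$-probability satisfying the same bound. Its expected length under $\mathbb Q_0$ is therefore at least $(1-2\alpha-O(n^{-1/2}))(\theta_1-\theta_0)$. Since $\mathbb Q_0$ is a mixture of model laws, the worst-case length is at least as large. $\square$

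## References

[S] Manuscript on optimal estimation and honest interval length for a causal mean under Gaussian dose error and polynomially weak dose support, with two strata. Authors and title were not given in the copy consulted.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 40:379–395, 2007.

J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21:1900–1925, 1993.

S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14:1–27, 2005.

P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. In *Proceedings of ICALP*, 2003. arXiv:quant-ph/0304052.

W. Huang and Z. Zhang. Nonparametric estimation of the continuous treatment effect with measurement error. *Journal of the Royal Statistical Society B*, 85:474–496, 2023.

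J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885, 2015.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

A. Meister. Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16:63–76, 2007.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
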